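\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm Pr}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\var}{{\rm Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bfrak}{\mathfrak{B}}
\DeclareMathOperator{\trace}{tr}

\title{Limiting normality in the regression discontinuity design\\ for survival data: A proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the functional central limit theorems of \citet{S22} for the local polynomial Aalen estimator. Because units only leave the risk set, the inverse design matrix increases with time. One integration by parts then reduces the problem to the central limit theorem for bounded independent vectors. The same step handles the bias, and it applies whether or not the confounders belong to the filtration. No martingale central limit theorem, innovation theorem, or uniform law of large numbers is used, and the assumptions are weaker than the original ones.
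\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Additive hazards; censoring; confounding; integration by parts; local polynomial regression; weak convergence.}

\section{Introduction}
In a regression discontinuity design, treatment is given when an observed covariate crosses a known cut-off, and its effect is estimated by fitting local polynomials on the two sides \citep{HTV01,CCT14}. For right-censored lifetimes, one may transform the outcomes before fitting (see, e.g., \citealp{SSTW26}) or work with hazard rates. \citet{S22} takes the second route. He localises the additive hazards estimator of \citet{A80} at the cut-off, and his main result is that its normalised error converges to a Gaussian process. The result comes in an $\mathcal F$-version, for the filtration of the observables (his Theorem~3.3 and Corollary~3.4), and a $\mathcal G$-version, for the filtration that includes the confounders (his Theorem~3.5). We prove all three statements, under the same numbers.\footnote{Some signs to the left of the cut-off, and one covariance formula, need correcting in the printed statements. Appendix~\ref{app:constants} shows that the corrections are forced.}

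The original proof, the only one we know of, finds the observable intensity through the innovation theorem and a lemma on the paths of conditional expectations. It then proves uniform laws of large numbers, removes the random design matrix by Lenglart's inequality, and applies Rebolledo's theorem. The $\mathcal G$-version takes a further tightness argument. Related estimators are treated with martingale methods by \citet{LD95}, and with the bracketing central limit theorem by \citet{BF23}.

Our proof rests on one observation. The random part of the error is $\int Q_n\,\dd W_n$, where $W_n$ is a sum of independent processes and the inverse design matrix $Q_n$ is \emph{increasing} in the positive semidefinite order. Path by path, such an integral is uniformly close to a Riemann sum on a fixed grid, so limits are needed only at finitely many time points. The tools are Chebyshev's and Doob's inequalities, Lindeberg's theorem, and basic facts about weak convergence.

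The ingredients have a history. Integration by parts for hazard estimators goes back at least to \citet{BC74}. \citet{LWYY00} use monotonicity to pass to the limit in such integrals, and \citet{Sch02} studies the Aalen estimator without a martingale structure. That finite-dimensional convergence of martingales can yield weak convergence is known from \citet{L76}. What we add is the use of the matrix order to reduce the whole local polynomial problem to a finite grid, and the observation that the two versions of the theorem have the same limit.

Section~\ref{sec:unit} treats a single unit, Section~\ref{sec:data} gives the assumptions and the estimator, and Section~\ref{sec:theory} contains the limit theory. Routine facts about kernel sums are proved in Appendix~\ref{app:sums}. The notation largely follows \citet{S22}.

\subsection{Potential lifetimes and their martingales}\label{sec:unit}
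Let $Z$ be the forcing variable, $U$ the unobserved confounders, and $C$ the censoring time. We put the cut-off at zero, so the treatment is $X=I\{Z\ge0\}$. Time runs over a finite interval $[0,\tau]$. For $g=0,1$, and given any value of $(Z,U)$, the potential lifetime $\widetilde T^g$ has hazard rate $\alpha_g(t,Z,U)$ and is independent of $C$. Set
\[
T^g=\widetilde T^g\wedge C,\qquad N^g(t)=I\{\widetilde T^g\le t\wedge C\},\qquad Y^g(t)=I\{T^g\ge t\}.
\]
With $\E_z$ denoting expectation given $Z=z$, define
\[
y_g(t,z)=\E_zY^g(t),\qquad
\bar\alpha_g(t,z)=\E_z\{Y^g(t)\alpha_g(t,Z,U)\}/y_g(t,z),
\]
and
\[
\bar M^g(t)=N^g(t)-\int_0^tY^g(s)\bar\alpha_g(s,Z)\,\dd s,\qquad
M^g(t)=N^g(t)-\int_0^tY^g(s)\alpha_g(s,Z,U)\,\dd s.
\]
The first lemma is the classical computation for a single jump (cf.\ \citealp[Ch.~1]{FH91}).

\begin{lemma}\label{lem:unit}
Let $(m,a,V)$ be either $(\bar M^g,\bar\alpha_g,Z)$ or $(M^g,\alpha_g,(Z,U))$. Condition on $Z=z$, and suppose that $a(t)=a(t,V)$ is bounded. Then $m$ is a bounded martingale for the filtration generated by $V$ and $(N^g,Y^g)$, and
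\[
\E_z\,m(s)m(t)=\int_0^{s\wedge t}y_g(x,z)\bar\alpha_g(x,z)\,\dd x.
\]
\end{lemma}

\begin{proof}
Drop the index $g$. We have
\begin{equation}\label{eq:density}
\E\{\dd N(t)\mid V\}=\E\{Y(t)a(t)\mid V\}\,\dd t.
\end{equation}
For $V=(Z,U)$, both sides equal $a(t)\pr(\widetilde T\ge t\mid V)\pr(C\ge t\mid V)\,\dd t$, and averaging over $U$ gives the case $V=Z$. So for $s<t$, the increment $m(t)-m(s)$ has mean zero given $V$. It vanishes unless $T>s$, and on that event $N=0$ and $Y=1$ throughout $[0,s]$. Multiplying the increment by a bounded function of $V$ and the history up to $s$ is therefore the same as multiplying it by a function of $V$. This proves the martingale property. Finally, with $\Lambda(t)=\int_0^ta(s)\,\dd s$,
\[
m(t)^2=\{N(t)-\Lambda(t\wedge T)\}^2=N(t)-2\int_0^t\Lambda\,\dd m,
\]
so \eqref{eq:density} gives $\E_zm(t)^2=\E_zN(t)=\int_0^ty(x,z)\bar\alpha(x,z)\,\dd x$.
\end{proof}

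\section{The assumptions and the estimator}\label{sec:data}
\subsection{Sampling and assumptions}
There are $n$ independent copies of the unit above, and we observe $Z_i$, $N_i=N_i^{X_i}$, and $Y_i=Y_i^{X_i}$. The polynomial order $p$ is fixed, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. The first two assumptions are in force throughout, and the third is used for the bias.

\begin{assumption}\label{as:model}
The density $f_Z$ of $Z$ is continuous and positive at zero. For $g=0,1$ and each $t$, the functions $y_g(t,\cdot)$ and $\bar\alpha_g(t,\cdot)$ are continuous at zero. Moreover, $y_g(\tau,0)>0$, and $\bar\alpha_g$ is bounded on $[0,\tau]\times[-\kappa_0,\kappa_0]$ for some $\kappa_0>0$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $K\ge0$ is bounded and measurable, vanishes outside $[-\kappa,\kappa]$, and satisfies $K(v)>0$ for $0<|v|<\kappa$.
\end{assumption}

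\begin{assumption}\label{as:smooth}
On $[0,\tau]\times[-\kappa_0,\kappa_0]$, the derivatives $\bar\alpha_g^{(\nu)}=\partial^\nu\bar\alpha_g/\partial z^\nu$, $\nu\le p+1$, exist, are bounded, and are continuous in $z$.
\end{assumption}

These conditions hold in the setting of \citet[Section~2.1]{S22}.\footnote{We read his smoothness assumption as he uses it in the proof of his Theorem~3.3 and in his Appendix~B, that is, with bounds uniform in $t$. By his (2.2), $y_g(t,z)$ is $\pr(C\ge t)$ times the survival function with hazard rate $\bar\alpha_g(\cdot,z)$, which gives our conditions on $y_g$. His bias lemma uses $p+2$ derivatives.} We always take $n$ so large that $\kappa h\le\kappa_0$.

\subsection{The estimator and its design matrix}
Let $r(v)=(1,v,\ldots,v^p)^\top$ and $H(h)={\rm diag}(1,h^{-1},\ldots,h^{-p})$, and put
\[
v_i=Z_i/h,\qquad w_{g,i}=I_{X_i=g}K(v_i)r(v_i),\qquad
\Gamma_{g,n}(t)=\frac1{nh}\sum_{i=1}^nY_i(t)w_{g,i}r(v_i)^\top.
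\]
Let $J_n(t)$ indicate that both $\Gamma_{0,n}(t)$ and $\Gamma_{1,n}(t)$ are positive definite. The estimator is
\begin{equation}\label{eq:estimator}
\widehat B_g(t)=H(h)\,\frac1{nh}\sum_{i=1}^n\int_0^tJ_n(s)\Gamma_{g,n}(s)^{-1}w_{g,i}\,\dd N_i(s),
\end{equation}
the integrand being zero when $J_n(s)=0$. With $e_0,\ldots,e_p$ the unit vectors, $\widehat A_g^{(\nu)}(t)=\nu!\,e_\nu^\top\widehat B_g(t)$ estimates $\int_0^t\bar\alpha_g^{(\nu)}(s,0)\,\dd s$. The treatment effect is estimated by $\widehat A_1^{(0)}-\widehat A_0^{(0)}$. The martingale part of the estimator is
\begin{equation}\label{eq:noise}
\bar M_{g,n}(t)=\frac1{nh}\sum_{i=1}^n\int_0^tJ_n(s)\Gamma_{g,n}(s)^{-1}w_{g,i}\,\dd\bar M_i^g(s).
\end{equation}
Integrating over $[-\kappa,0]$ if $g=0$ and over $[0,\kappa]$ if $g=1$, define
\[
\Gamma_g=\int Krr^\top\dd v,\qquad \Psi_g=\int K^2rr^\top\dd v,\qquad \vartheta_g=\int v^{p+1}Kr\,\dd v.
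\]
A nonzero polynomial cannot vanish on an interval, so $\Gamma_g$ is positive definite. Write $\Sigma_g=f_Z(0)^{-1}\Gamma_g^{-1}\Psi_g\Gamma_g^{-1}$.

We call a symmetric matrix function $Q$ on $[0,\tau]$ \emph{increasing} if it is left-continuous, and $Q(s)$ and $Q(t)-Q(s)$ are positive semidefinite for all $s\le t$.

\begin{lemma}\label{lem:design}
The event $E_n=\{J_n(t)=1\text{ for all }t\le\tau\}$ has probability tending to one. Let $Q_{g,n}=\Gamma_{g,n}^{-1}$ on $E_n$, and $Q_{g,n}=0$ otherwise. Then $Q_{g,n}$ and $Q_g(t)=\{f_Z(0)y_g(t,0)\Gamma_g\}^{-1}$ are increasing, and $Q_{g,n}(t)\to_pQ_g(t)$ for each $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:substitution} and Lemma~\ref{lem:sums}(a), $\Gamma_{g,n}(t)\to_pf_Z(0)y_g(t,0)\Gamma_g$ for each $t$, and the limit is positive definite. As $t$ grows, $\Gamma_{g,n}(t)$ only loses positive semidefinite terms. Hence $E_n=\{J_n(\tau)=1\}$, and $\pr(E_n)\to1$. The rest follows because $Y_i$ and $y_g(\cdot,0)$ are left-continuous and nonincreasing, while inversion of positive definite matrices is continuous and reverses their order.
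\end{proof}

\section{Large-sample theory}\label{sec:theory}
We first prove the lemma on which everything rests, and apply it to the bias. The central limit theorems follow in Section~\ref{sec:normality}. The arrow $\Rightarrow$ denotes weak convergence in the Skorokhod space of vector valued c\`adl\`ag functions on $[0,\tau]$, and $\lesssim$ hides constants that depend on neither $n$ nor the grid size $k$.

\subsection{Increasing integrands and the bias}
An increasing $Q$ defines a measure with positive semidefinite values by $\dd Q[a,b)=Q(b)-Q(a)$. For a c\`adl\`ag $W$ with $W(0)=0$, put
\begin{equation}\label{eq:parts}
\int_0^tQ\,\dd W=Q(t)W(t)-\int_{[0,t)}\dd Q(s)\,W(s).
\end{equation}
By Fubini's theorem, this is the usual integral over $(0,t]$ when $W$ has finite variation. For the grid $t_j=j\tau/k$, $j=0,\ldots,k$, define
\begin{align*}
S_k(Q,W)(t)&=\sum_{j\ge1:\,t_j\le t}Q(t_j)\{W(t_j)-W(t_{j-1})\},\\
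\omega_k(W)&=\max_{1\le j\le k}\ \sup_{t_{j-1}\le t\le t_j}|W(t)-W(t_{j-1})|.
\end{align*}

\begin{lemma}\label{lem:key}
Let $Q_n$ be random increasing matrix functions and $W_n$ c\`adl\`ag processes starting at zero, with arbitrary dependence between the two. Suppose that
\begin{itemize}\itemsep0pt
\item[\rm(i)] $Q_n(t)\to_pQ(t)$ for each $t$, where $Q$ is nonrandom and increasing;
\item[\rm(ii)] the finite-dimensional laws of $W_n$ converge to those of a continuous process $W$;
\item[\rm(iii)] $\lim_k\limsup_n\pr\{\omega_k(W_n)>\eps\}=0$ for every $\eps>0$.
\end{itemize}
Then $\int_0^\cdot Q_n\,\dd W_n\Rightarrow\int_0^\cdot Q\,\dd W$. The limit is continuous, and is the uniform limit of $S_k(Q,W)$.
\end{lemma}

\begin{proof}
From \eqref{eq:parts},
\[
\int_a^bQ\,\dd W=Q(b)\{W(b)-W(a)\}-\int_{[a,b)}\dd Q(s)\,\{W(s)-W(a)\}.
\]
The norm of a positive semidefinite matrix is at most its trace, so the last term has length at most $\{\trace Q(b)-\trace Q(a)\}\sup_{a\le s\le b}|W(s)-W(a)|$. In particular, the integral is continuous when $W$ is. Now sum over the cells into which the grid divides $[0,t]$. The traces telescope. The first terms add up to $S_k(Q,W)(t)$, apart from that of an incomplete last cell, which has length at most $\trace Q(\tau)\,\omega_k(W)$. Thus
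\begin{equation}\label{eq:key}
\sup_{t\le\tau}\Big|\int_0^tQ\,\dd W-S_k(Q,W)(t)\Big|\le2\trace Q(\tau)\,\omega_k(W),
\end{equation}
and the same holds for $(Q_n,W_n)$.

For fixed $k$, $S_k$ is a continuous function of the values at the grid points, so (i), (ii), and Slutsky's lemma give $S_k(Q_n,W_n)\Rightarrow S_k(Q,W)$. By \eqref{eq:key}, $S_k(Q,W)\to\int_0^\cdot Q\,\dd W$ uniformly. We conclude by the approximation theorem \citep[Theorem~3.2]{B99}: in a separable metric space, if $\xi_{k,n}\Rightarrow\xi_k$ for each $k$, $\xi_k\Rightarrow\xi$, and $\lim_k\limsup_n\pr\{d(\xi_{k,n},\eta_n)>\eps\}=0$ for all $\eps>0$, then $\eta_n\Rightarrow\xi$. Its last condition follows from \eqref{eq:key} and (iii), since $\trace Q_n(\tau)=O_p(1)$ and the uniform distance dominates the Skorokhod distance.
\end{proof}

Let $\beta_g(t)$ be the vector with entries $\bar\alpha_g^{(\nu)}(t,0)/\nu!$, $\nu=0,\ldots,p$, and set
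\[
\Bfrak_g(t)=\Gamma_g^{-1}\vartheta_g\int_0^t\frac{\bar\alpha_g^{(p+1)}(s,0)}{(p+1)!}\,\dd s.
\]

\begin{lemma}\label{lem:bias}{\sc(Bias)}
Under Assumption~\ref{as:smooth}, uniformly in $t\le\tau$,
\[
H(h)^{-1}\Big\{\widehat B_g(t)-\int_0^t\beta_g(s)\,\dd s\Big\}=\bar M_{g,n}(t)+h^{p+1}\{\Bfrak_g(t)+o_p(1)\}.
\]
\end{lemma}

\begin{proof}
By Taylor's theorem, $\bar\alpha_g(s,z)=r(z)^\top\beta_g(s)+z^{p+1}\rho(s,z)$, where $\rho$ is bounded and $\rho(s,z)\to\rho(s,0)=\bar\alpha_g^{(p+1)}(s,0)/(p+1)!$ as $z\to0$. Insert $\dd N_i^g=\dd\bar M_i^g+Y_i^g(s)\bar\alpha_g(s,Z_i)\,\dd s$ in \eqref{eq:estimator}. Since $r(Z_i)=H(h)^{-1}r(v_i)$, the polynomial part contributes exactly $\int_0^t\beta_g(s)\,\dd s$ on $E_n$. There the left side of the claim equals $\bar M_{g,n}(t)+h^{p+1}\int_0^tQ_{g,n}\,\dd R_n$, with
\[
R_n(t)=\frac1{nh}\sum_{i=1}^nw_{g,i}v_i^{p+1}\int_0^tY_i^g(s)\rho(s,Z_i)\,\dd s.
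\]
By \eqref{eq:substitution} and Lemma~\ref{lem:sums}(a), $R_n(t)\to_pR(t)=f_Z(0)\vartheta_g\int_0^ty_g(s,0)\rho(s,0)\,\dd s$ for each $t$. Also, $\E\,\omega_k(R_n)\lesssim(kh)^{-1}\E|w_{g,1}|\lesssim1/k$. Lemmas~\ref{lem:design} and~\ref{lem:key} give $\int_0^\cdot Q_{g,n}\,\dd R_n\Rightarrow\int_0^\cdot Q_g\,\dd R=\Bfrak_g$. As the limit is nonrandom and continuous, the convergence is uniform in probability.
\end{proof}

\subsection{The central limit theorems}\label{sec:normality}

\begin{theorem}\label{thm:F}{\sc($\mathcal F$-clt)}
We have $(nh)^{1/2}(\bar M_{0,n},\bar M_{1,n})\Rightarrow(\bar M_0,\bar M_1)$, where $\bar M_0$ and $\bar M_1$ are independent continuous mean zero Gaussian martingales with
\begin{equation}\label{eq:variance}
\langle\bar M_g,\bar M_g\rangle_t=\var\,\bar M_g(t)=\int_0^t\frac{\bar\alpha_g(s,0)}{y_g(s,0)}\,\dd s\;\Sigma_g.
\end{equation}
\end{theorem}

\begin{proof}
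Let $W_{g,n}=(nh)^{-1/2}\sum_iw_{g,i}\bar M_i^g$, so that $(nh)^{1/2}\bar M_{g,n}=\int_0^\cdot Q_{g,n}\,\dd W_{g,n}$ on $E_n$. We apply Lemma~\ref{lem:key} to $Q_n={\rm diag}(Q_{0,n},Q_{1,n})$ and $W_n=(W_{0,n},W_{1,n})$. Condition (i) is Lemma~\ref{lem:design}.

By Lemma~\ref{lem:unit}, \eqref{eq:substitution}, and Lemma~\ref{lem:sums}(b), the finite-dimensional laws of $W_n$ converge to those of a mean zero Gaussian process $(W_0,W_1)$ with
\[
\E\,W_g(s)W_g(t)^\top=f_Z(0)\Psi_g\int_0^{s\wedge t}y_g(x,0)\bar\alpha_g(x,0)\,\dd x.
\]
The two components are independent because $w_{0,i}w_{1,i}^\top=0$. Each is a Brownian motion run on a continuous deterministic clock, so (ii) holds.

Each coordinate $\zeta_n$ of $W_n$ is a sum of independent martingales, hence a martingale. By Lemma~\ref{lem:unit}, $\E_z\{\bar M^g(t_j)-\bar M^g(t_{j-1})\}^2\lesssim1/k$ for $|z|\le\kappa_0$. Doob's maximal inequality and Lemma~\ref{lem:sums}(c) therefore give
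\[
\pr\{\omega_k(\zeta_n)>\eps\}\le\frac1{\eps^4}\sum_{j=1}^k\E\{\zeta_n(t_j)-\zeta_n(t_{j-1})\}^4\lesssim\frac1{\eps^4}\Big(\frac1k+\frac k{nh}\Big),
\]
which proves (iii).

The limits are thus the independent processes $\bar M_g=\int_0^\cdot Q_g\,\dd W_g$. As limits of $S_k(Q_g,W_g)$, they are mean zero Gaussian with independent increments. Since
\begin{equation}\label{eq:sandwich}
Q_g(x)\,f_Z(0)\Psi_g\,Q_g(u)=\frac{\Sigma_g}{y_g(x,0)y_g(u,0)},
\end{equation}
and $Q_g$ is bounded with at most countably many jumps, the variance of $S_k(Q_g,W_g)(t)$ tends to \eqref{eq:variance} by dominated convergence.
\end{proof}

\begin{corollary}\label{cor:F}
Let Assumption~\ref{as:smooth} hold, and let $nh^{2p+3}\to c\in[0,\infty)$. Then, jointly for $g=0,1$ and $\nu=0,\ldots,p$,
\begin{equation}\label{eq:limit}
(nh^{2\nu+1})^{1/2}\Big\{\widehat A_g^{(\nu)}-\int_0^\cdot\bar\alpha_g^{(\nu)}(s,0)\,\dd s\Big\}\Rightarrow\nu!\,e_\nu^\top(\bar M_g+c^{1/2}\Bfrak_g).
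\end{equation}
\end{corollary}

\begin{proof}
Multiply the expansion in Lemma~\ref{lem:bias} by $(nh)^{1/2}\nu!\,e_\nu^\top$ and use Theorem~\ref{thm:F}.
\end{proof}

For the $\mathcal G$-version, let $\Delta_g(t)=\alpha_g(t,Z,U)-\bar\alpha_g(t,Z)$. Then $\bar M^g=M^g+L^g$ with $L^g(t)=\int_0^tY^g(s)\Delta_g(s)\,\dd s$, and inserting this in \eqref{eq:noise} splits $\bar M_{g,n}$ into $M_{g,n}+L_{g,n}$. Put
\[
c_g(x,u,z)=\E_z\{\Delta_g(x)\Delta_g(u)\mid Y^g(x\vee u)=1\}.
\]

\begin{theorem}\label{thm:G}{\sc($\mathcal G$-clt)}
In the setting of Corollary~\ref{cor:F}, let $\alpha_0$ and $\alpha_1$ be bounded. Then \eqref{eq:limit} holds with $M_g+L_g$ in place of $\bar M_g$. Here $(M_0,L_0)$ and $(M_1,L_1)$ are independent continuous mean zero Gaussian processes, $M_g$ has independent increments and variance \eqref{eq:variance}, and
\begin{align}
\cov\{M_g(s),L_g(t)\}&=-\int_0^t\int_0^{s\wedge u}\frac{c_g(x,u,0)}{y_g(x,0)}\,\dd x\,\dd u\;\Sigma_g,\label{eq:ML}\\
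\cov\{L_g(s),L_g(t)\}&=\int_0^t\int_0^s\frac{y_g(x\vee u,0)c_g(x,u,0)}{y_g(x,0)y_g(u,0)}\,\dd x\,\dd u\;\Sigma_g.\label{eq:LL}
\end{align}
If each $c_g(x,u,\cdot)$ is continuous at zero, then also $(nh)^{1/2}(M_{g,n},L_{g,n})\Rightarrow(M_g,L_g)$, jointly in $g$.
\end{theorem}

\begin{proof}
Consider one unit, and drop the index $g$. By the martingale property, $M(s)$ may be replaced by $M(s\wedge u)$ in $\E_z\{M(s)Y(u)\Delta(u)\}$. On $\{Y(u)=1\}$ we have $M(s\wedge u)=-\int_0^{s\wedge u}\alpha(x,Z,U)\,\dd x$ almost surely, and $\alpha$ may be replaced by $\Delta$ in the expectation because $\E_z\{Y(u)\Delta(u)\}=0$. Fubini's theorem now gives
\begin{equation}\label{eq:unitcov}
\begin{split}
\E_z\,M(s)L(t)&=-\int_0^t\int_0^{s\wedge u}y(u,z)c(x,u,z)\,\dd x\,\dd u,\\
\E_z\,L(s)L(t)&=\int_0^t\int_0^sy(x\vee u,z)c(x,u,z)\,\dd x\,\dd u.
\end{split}
\end{equation}

Take mean zero Gaussian processes $(W_g',W_g'')$, independent for $g=0,1$, whose covariance is the Kronecker product of the covariance of $(M^g,L^g)$ given $Z=0$ with $f_Z(0)\Psi_g$. Lemma~\ref{lem:unit} gives $M^g$ and $M^g+L^g$ the same covariance, so both $W_g'$ and $W_g'+W_g''$ have the law of $W_g$. In particular, the pair can be taken continuous. Define $M_g=\int_0^\cdot Q_g\,\dd W_g'$ and $L_g=\int_0^\cdot Q_g\,\dd W_g''$. By linearity, both $M_g$ and $M_g+L_g$ have the law of $\bar M_g$, so the convergence of the estimator is Corollary~\ref{cor:F}. Passing to the limit in the sums $S_k$, as before, multiplies the integrands of \eqref{eq:unitcov} at $z=0$ by \eqref{eq:sandwich}. This gives \eqref{eq:ML} and \eqref{eq:LL}.

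For the last claim, repeat the proof of Theorem~\ref{thm:F} with the sums $(nh)^{-1/2}\sum_iw_{g,i}M_i^g$ appended to $W_n$. The covariances \eqref{eq:unitcov} are now continuous at $z=0$, so (ii) holds with limit $(W_g'+W_g'',W_g')_{g=0,1}$. Condition (iii) is checked one coordinate at a time, each in its own filtration, and Lemma~\ref{lem:unit} covers both. Finally, subtract to obtain $L_{g,n}=\bar M_{g,n}-M_{g,n}$.
\end{proof}

\section{Concluding remarks}
Since $M_g+L_g$ and $M_g$ have the same law, the term $L_g$ adds nothing to the limiting variance: its own variance is cancelled by its covariance with $M_g$. The two filtrations therefore lead to the same confidence statements.

Several conditions of \citet{S22} were not used. These are the bounds on $f_Z$ and $y_g$ away from the cut-off, the conditional independence of the two potential lifetimes, the continuity and Lipschitz conditions in time, the density of the censoring time, and the derivative of order $p+2$. The proof does use that nobody enters the risk set after time zero, so delayed entry would need a further argument.

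\appendix
\section{Kernel sums}\label{app:sums}
Let $\phi$ be bounded and vanish outside $[-\kappa,\kappa]$. Let $\eta$ be a random variable that is bounded on $\{|Z|\le\kappa_0\}$, with $\E_z\eta\to\mu$ as $z\to0$. Substitution and dominated convergence give
\begin{equation}\label{eq:substitution}
h^{-1}\E\{\phi(Z/h)\eta\}=\int\phi(v)\,(\E_{hv}\eta)\,f_Z(hv)\,\dd v\to f_Z(0)\,\mu\int\phi(v)\,\dd v.
\end{equation}

\begin{lemma}\label{lem:sums}
For each $n$, let $\xi_1,\ldots,\xi_n$ be i.i.d.\ vectors, depending on $n$, with $|\xi_i|\lesssim I\{|Z_i|\le\kappa h\}$.
\begin{itemize}\itemsep0pt
\item[\rm(a)] If $h^{-1}\E\,\xi_1\to\mu$, then $(nh)^{-1}\sum_i\xi_i\to_p\mu$.
\item[\rm(b)] If $\E\,\xi_1=0$ and $h^{-1}\E\,\xi_1\xi_1^\top\to\Sigma$, then $(nh)^{-1/2}\sum_i\xi_i\to_d{\rm N}(0,\Sigma)$.
\item[\rm(c)] If $\xi_1$ is real with mean zero, then $\E\{(nh)^{-1/2}\sum_i\xi_i\}^4\lesssim(h^{-1}\E\,\xi_1^2)^2+(nh)^{-1}$.
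\end{itemize}
\end{lemma}

\begin{proof}
Both $\E|\xi_1|^2$ and $\E|\xi_1|^4$ are $O(h)$. The average in (a) thus has variance $O(1/(nh))$, and Chebyshev's inequality applies. The normalised summands in (b) are bounded by a constant times $(nh)^{-1/2}\to0$, so Lindeberg's condition holds. For (c), expand: $\E(\sum_i\xi_i)^4=n\E\,\xi_1^4+3n(n-1)(\E\,\xi_1^2)^2$.
\end{proof}

\section{The printed constants}\label{app:constants}
This appendix is not used in the proofs. It accounts for the two differences between our limits and those printed in \citet{S22}.

First, the printed statements take $K$ symmetric and use its moments over $[0,1]$ on both sides. These are our $\Gamma_1$, $\Psi_1$, and $\vartheta_1$ with $\kappa=1$. The substitution $v\mapsto-v$ gives
\[
\Sigma_0=H(-1)\Sigma_1H(-1),\qquad \Gamma_0^{-1}\vartheta_0=(-1)^{p+1}H(-1)\Gamma_1^{-1}\vartheta_1.
\]
The reflections appear in his appendix but are missing from the statements. They do not affect the variance of any coordinate, nor its bias when $p-\nu$ is odd.

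Second, the printed version of \eqref{eq:ML} has the integrand $c_g(x,u\vee s,0)/\{y_g(x,0)y_g(u,0)\}$. To see that this cannot be right, let $Z$, $U$, and $C$ be independent and uniform on $[-1,1]$, $\{1,2\}$, and $[\tau+1,\tau+2]$, and let $\alpha_g=U$. Suppressing $g$ and $z$, we have $y(u)=1-3u/2+O(u^2)$ and $c(x,u)=\var(U\mid T\ge u)=1/4+O(u^2)$ for $x\le u$. The printed integrand would make $\var\{M_g(t)+L_g(t)\}-\var\,\bar M_g(t)$ equal to
\[
2\int_0^t\int_0^u\frac{c(x,u)-c(x,t)/y(u)}{y(x)}\,\dd x\,\dd u\;\Sigma_g=\{-t^3/4+O(t^4)\}\,\Sigma_g.
\]
His Corollary~3.4 and Theorem~3.5 would then assign different limits to the same sequence.

\end{document}
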